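\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\prt}{\pr_\theta}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}

\title{Universal Gaussian tail bounds for the maximum likelihood estimator of the drift parameter in a homogeneous diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in every scalar homogeneous diffusion model with drift linear in a real parameter, and at every fixed time, the studentized error of the maximum likelihood estimator exceeds $x$ in absolute value with probability at most $C(1+x)^{24}e^{-x^2/2}$. The constant $C$ is absolute, and the coefficients need only satisfy local integrability conditions. For a $p$-dimensional parameter, the likelihood ratio statistic is at most $Cp\log(p/\eps)$ with probability at least $1-\eps$. In particular, the estimator is consistent without the Lai--Wei condition.
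\end{abstract}

\section{Introduction}

Likelihood inference for the drift of a diffusion is a classical subject, treated at length in \cite{Kut,LS}. Its basic example is the homogeneous model
\[
dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t
\]
with known functions $a$ and $b$. If $X$ is observed on $[0,T]$, then the maximum likelihood estimator $\hat\theta_T$ satisfies
\[
\sqrt{I_T}\,(\hat\theta_T-\theta)=\frac1{\sqrt{I_T}}\int_0^T\frac{a(X_t)}{b(X_t)}\,dW_t,
\qquad I_T=\int_0^T\frac{a(X_t)^2}{b(X_t)^2}\,dt .
\]
Mishura \cite{Mis} proved that $\hat\theta_T$ is strongly consistent under local integrability conditions, without any assumption of ergodicity.

The size of the error has so far been studied one regime at a time. For an ergodic model with finite Fisher information, the studentized error above is asymptotically standard normal \cite{Kut}. Ralchenko \cite{Ral}, whose paper is our starting point, proved asymptotic normality of a discretized estimator in ergodic models with Lipschitz coefficients. For null recurrent models, limit theorems are available under regular variation assumptions \cite{HK,HL}. The results closest to ours are those of Loukianova and Loukianov \cite{LL1,LL2}. They showed that all integrable additive functionals of a recurrent diffusion have a common deterministic order of growth. This gives tightness of the studentized error in a given recurrent model, provided that $a^2/b^2$ is integrable with respect to the invariant measure.

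In general, the studentized error need not be asymptotically normal, and $I_T$ need not have a deterministic order of growth. Moreover, the regime usually depends on the unknown $\theta$. Two methods work regardless of the regime, and each has a price. The sequential estimator \cite[Sect.~17.5]{LS} is exactly normal, but it requires a random and unbounded observation time. Inequalities for self-normalized martingales \cite{APS,PKL,PLS} hold at a fixed time, but they contain an extra term that grows with the information: an iterated logarithm of $I_T$ for a real parameter, and $\log\det I_T$ for a vector parameter. The latter term also underlies the condition of Lai and Wei \cite{LW} for consistency,
\begin{equation}\label{eq:LW}
\log\lambda_{\max}(I_T)=o\bigl(\lambda_{\min}(I_T)\bigr),
\end{equation}
which cannot be dropped in general stochastic regression.

We show that no such term is needed for a scalar homogeneous diffusion. For a real parameter, the tail of the studentized error is bounded by the standard Gaussian tail times a universal polynomial. This holds for all coefficients, parameter values, initial points and horizons, whether the process is ergodic, null recurrent or transient. Consequently, one critical value gives valid confidence intervals in all these models, and its excess over the normal critical value vanishes as the confidence level tends to one. For a vector parameter, we obtain a bound that depends only on the dimension, so that \eqref{eq:LW} is not needed for consistency in probability. Both bounds fail for time-dependent coefficients.

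There is an analogy with Student's statistic for independent identically distributed observations. That statistic is sub-Gaussian whenever it is tight \cite{GGM}, but its tightness depends on the underlying law \cite{Gri}. In our setting, tightness is automatic.

The main step is Lemma~\ref{l:select}. Suppose that an event of probability at most $\eps$ is attached to the passage of the process through each of many disjoint intervals. Then the event attached to the interval containing the running maximum at time $T$ has probability $O(\eps\log^2(e/\eps))$, however many intervals there are. For a vector parameter, we use instead a deterministic estimate, Lemma~\ref{l:scales}, which says that a $p$-dimensional space of functions is concentrated at $O(p\log(2p))$ dyadic distances from a typical point.

Section~\ref{sec:result} contains the assumptions and the results, and Section~\ref{sec:ex} contains examples. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

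\section{Model description and main results}\label{sec:result}

Let $J\subset\R$ be an open interval, $x_0\in J$, and $\theta\in\R^p$. Let $a_0,b\colon J\to\R$ and $a\colon J\to\R^p$ be Borel functions. Under $\prt$, the process $X$ satisfies
\begin{equation}\label{eq:SDE}
X_t=x_0+\int_0^t\bigl(a_0(X_s)+\theta^\top a(X_s)\bigr)\,ds+\int_0^tb(X_s)\,dW_s,
\end{equation}
where $W$ is a Wiener process. We impose two conditions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $b$ does not vanish, and $(1+|a_0|)/b^2$ is locally integrable on $J$.
\item\label{A2} The function $|a|^2/b^4$ is locally integrable on $J$.
\end{enumerate}

Then \eqref{eq:SDE} has a weak solution, unique in law, up to the exit time $T_J$ from $J$; see \cite[Sect.~5.5]{KS}. For $T<T_J$, the score and the observed information
\[
M_T=\int_0^T\frac{a(X_t)}{b(X_t)}\,dW_t,\qquad
I_T=\int_0^T\frac{a(X_t)a(X_t)^\top}{b(X_t)^2}\,dt
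\]
are well defined by \ref{A2} and the occupation formula. The likelihood ratio statistic at the true value is
\[
Q_T=\sup_{v\in\R^p}\bigl(2v^\top M_T-v^\top I_Tv\bigr).
\]
We put $Q_T=0$ if $T\ge T_J$. When $I_T$ is invertible,
\[
\hat\theta_T=I_T^{-1}\int_0^T\frac{a(X_t)}{b(X_t)^2}\bigl(dX_t-a_0(X_t)\,dt\bigr),
\qquad Q_T=(\hat\theta_T-\theta)^\top I_T(\hat\theta_T-\theta).
\]
A constant is called absolute if it depends on none of $J$, $a_0$, $a$, $b$, $p$, $\theta$, $x_0$, $T$.

\begin{theorem}\label{thm:1}
Let $p=1$, and let \emph{\ref{A1}--\ref{A2}} hold. Then, for an absolute constant $C$,
\[
\prt(Q_T>u)\le C(1+u)^{12}e^{-u/2}\qquad\text{for all }T>0,\ u\ge0.
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Let $p\ge1$, and let \emph{\ref{A1}--\ref{A2}} hold. Then, for an absolute constant $C$,
\[
\prt\Bigl(Q_T>Cp\log\frac p\eps\Bigr)\le\eps\qquad\text{for all }T>0,\ 0<\eps\le\tfrac12.
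\]
\end{theorem}

\begin{remark}
The factor $1/2$ in the exponent of Theorem~\ref{thm:1} is optimal, since $Q_T$ has the $\chi^2_1$ law when $a=b=1$. The $\chi^2_p$ limit in ergodic models shows that Theorem~\ref{thm:2} has the optimal order in $\eps$ for fixed $p$, and is within a factor $\log p$ of the optimal order for fixed $\eps$. We do not know whether the threshold $C(p+\log(1/\eps))$ suffices. We have neither computed the constants nor tried to lower the power $12$.
\end{remark}

Define $z_\eps$ by $\pr(|N(0,1)|>z_\eps)=\eps$. Let $z_\eps^*$ be the smallest $z$ such that $\prt(Q_T>z^2)\le\eps$ for all models with $p=1$ satisfying \ref{A1}--\ref{A2}, and for all $\theta$, $x_0$, $T$. Thus $\hat\theta_T\pm z^*_\eps I_T^{-1/2}$, read as $\R$ when $\hat\theta_T$ is undefined, is a confidence interval of level $1-\eps$ in all these models.

\begin{corollary}
We have $z_\eps\le z_\eps^*<\infty$ for every $\eps\in(0,1)$, and $z_\eps^*-z_\eps\to0$ as $\eps\to0$.
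\end{corollary}

\begin{proof}
The case $a=b=1$ gives the lower bound. By Theorem~\ref{thm:1}, $z_\eps^*$ is finite, and both $z_\eps^2$ and $(z^*_\eps)^2$ are of the form $2\log(1/\eps)+O(\log\log(1/\eps))$.
\end{proof}

\begin{corollary}\label{cor:cons}
Let \emph{\ref{A1}--\ref{A2}} hold and $T_J=\infty$ a.s.
\begin{enumerate}
\item[\rm(i)] If $\lambda_{\min}(I_T)\to\infty$ in probability, then $\hat\theta_T\to\theta$ in probability, and $\lambda_{\min}(I_T)^{1/2}|\hat\theta_T-\theta|$ is bounded in probability.
\item[\rm(ii)] The hypothesis of \emph{(i)} holds if $X$ is recurrent and no nontrivial linear combination of the components of $a$ vanishes almost everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:2}, because $\lambda_{\min}(I_T)|\hat\theta_T-\theta|^2\le Q_T$.

For (ii), choose a compact interval $K\subset J$ such that $\int_Kaa^\top b^{-4}\,dx$ is positive definite. Then $I_T$ dominates this matrix multiplied by the minimum over $K$ of the local time of $X$. The process crosses a slightly larger interval upwards infinitely often. The minima over $K$ of the local times gained in these crossings are independent, identically distributed, and strictly positive by the Ray--Knight theorem. Hence $\lambda_{\min}(I_T)\to\infty$ a.s.
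\end{proof}

The bound passes to the discretized estimator of \cite{Mis,Ral}. Let $p=1$, $J=\R$, $a_0=0$, and $0<\alpha<1$. Put $c=a/b^2$, $T_n=\lfloor n^{1+\alpha}\rfloor/n$, $\bar X_t=X_{\lfloor nt\rfloor/n}$, and
\[
\tilde I_n=\int_0^{T_n}\frac{a(\bar X_t)^2}{b(\bar X_t)^2}\,dt,\qquad
\tilde\theta_n=\frac1{\tilde I_n}\int_0^{T_n}c(\bar X_t)\,dX_t .
\]

\begin{corollary}\label{cor:disc}
Suppose that $a$ and $b$ are bounded and Lipschitz, $\inf|b|>0$, and $a\not\equiv0$. Then, for all $\theta\in\R$ and $u>0$, with the constant of Theorem~\ref{thm:1},
\[
\limsup_{n\to\infty}\prt\bigl(\tilde I_n(\tilde\theta_n-\theta)^2>u\bigr)\le C(1+u)^{12}e^{-u/2}.
\]
\end{corollary}

\begin{proof}
The variable $D_n=\int_0^{T_n}(X_t-\bar X_t)^2dt$ has mean $O(n^{\alpha-1})$. Since $a/b$ is Lipschitz, $\tilde I_n^{1/2}-I_{T_n}^{1/2}=O(D_n^{1/2})$. Further,
\[
\tilde I_n(\tilde\theta_n-\theta)=M_{T_n}+\int_0^{T_n}\bigl(c(\bar X_t)-c(X_t)\bigr)b(X_t)\,dW_t
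+\theta\int_0^{T_n}c(\bar X_t)\bigl(a(X_t)-a(\bar X_t)\bigr)\,dt .
\]
The second term tends to zero in $L_2$, and the third is $O((\tilde I_nD_n)^{1/2})$. Until $X$ enters the open set $\{a\ne0\}$, it is a martingale whose bracket grows at least linearly. So it does enter this set, and $\lim_nI_{T_n}>0$ a.s. By Theorem~\ref{thm:1}, $M_{T_n}I_{T_n}^{-1/2}$ is bounded in probability. Therefore $\tilde I_n^{1/2}(\tilde\theta_n-\theta)-M_{T_n}I_{T_n}^{-1/2}\to0$ in probability, and the same theorem gives the bound.
\end{proof}

\section{Some examples}\label{sec:ex}

In all the examples, $J=\R$, $b=1$, and $x_0=0$. In the first three, $a_0=0$.

(1) Let $a(x)=-x/(1+x^2)$, as in \cite{HK} and in the third simulation of \cite{Ral}. The process is ergodic for $\theta>1/2$, null recurrent for $|\theta|\le1/2$, and transient for $\theta<-1/2$. Theorem~\ref{thm:1} and Corollary~\ref{cor:disc} give confidence intervals that do not require knowing which case occurs.

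(2) Let $a(x)=e^x$ and $\theta=0$. By Brownian scaling, $T^{-1/2}\log I_T\Rightarrow2|N(0,1)|$, so $I_T$ has no deterministic order of growth. Moreover, $M_T=e^{W_T}-1-\frac12\int_0^Te^{W_t}dt$ is negative with probability tending to one. Thus the studentized error is not asymptotically standard normal, although Theorem~\ref{thm:1} applies to it.

(3) Let $a(x)=(\ind_{[0,1]}(x),-xe^{x^2})^\top$ and $\theta=0$. In probability, $\lambda_{\min}(I_T)$ is at most of order $\sqrt T$, whereas $\log\lambda_{\max}(I_T)$ is of order $T$. Condition \eqref{eq:LW} fails, but $\hat\theta_T$ is consistent by Corollary~\ref{cor:cons}.

(4) Homogeneity is essential. Fix $K\ge1$ and $\nu>K$, and take $\theta=0$,
\[
a(t,x)=\ind\{x\le K\sqrt{1+t}\},\qquad a_0=\nu(1-a).
\]
Put $Y_t=X_t-K\sqrt{1+t}$, and let $\sigma$ be the first zero of $Y$. Since $X=W$ on $[0,\sigma]$, this time is finite by the law of the iterated logarithm, and its law does not depend on $\nu$. Let $\sigma'$ be the first time after $\sigma$ at which $Y=-1/(2K)$.

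The drift of $Y$ is at least $\nu/2$ when $Y>0$ and at least $-K/2$ otherwise. Apply It\^o's formula to the function equal to $e^{-\nu y}/\nu$ for $y\ge0$ and to $1/\nu-y-Ky^2$ for $-1/(2K)\le y\le0$. This gives
\[
\frac1{4K}\,\pr(\sigma'<\infty)+\frac K2\,\E\int_\sigma^{\sigma'}\ind\{Y_t\le0\}\,dt\le\frac1\nu .
\]
Hence, on $\{\sigma\le T\}$, both $I_T-\sigma$ and $M_T-W_\sigma$ tend to zero in probability as $\nu\to\infty$. Since $W_\sigma^2/\sigma>K^2$, the probability $\pr(Q_T>K^2)$ is arbitrarily close to one for suitable $T$ and $\nu$. So there is no universal bound for time-dependent coefficients. Considering $(t,X_t)$, we see that there is none for homogeneous, possibly degenerate, diffusions in the plane either.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}

From now on, $C$ stands for absolute constants, not always the same, and $\ell_\eps=\log(e/\eps)$. The dimension $p$ is arbitrary until Lemma~\ref{l:onesided}.

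We first pass to the natural scale. Replace $(a_0,a,b)$ by $(0,0,1)$ outside a compact interval $K\subset J$ that contains $x_0$ in its interior. This does not change the law of the process before it leaves $K$. Since our bounds do not depend on $K$, and we may let $K\uparrow J$, it suffices to consider the modified model on $\R$. Let $s$ be its scale function with $s(x_0)=0$, and put
\[
m=(s'b)^{-2}\circ s^{-1},\qquad f=\frac a{s'b^2}\circ s^{-1}.
\]
Then $s(X_t)=B_{\tau(t)}$, where $B$ is a Brownian motion and $\tau(\cdot)$ is the inverse of $A_t=\int_0^tm(B_r)\,dr$; see \cite[Sect.~5.5]{KS}. Define
\begin{gather*}
N_t=\int_0^tf(B_r)\,dB_r,\qquad V_t=\int_0^tf(B_r)f(B_r)^\top dr,\\
q[r,t]=\sup_{v\in\R^p}\bigl(2v^\top(N_t-N_r)-v^\top(V_t-V_r)v\bigr),\qquad q_t=q[0,t].
\end{gather*}
Writing $\tau=\tau(T)$, we have $Q_T=q_\tau$.

Below, $m$ is any positive locally integrable function that is constant near $+\infty$ and near $-\infty$, and $f$ is any locally square integrable function. This class is invariant under translations and reflections. A superscript $+$ or $-$ on $N$, $V$, $q$ means that $f$ is replaced by $f\ind_{(0,\infty)}$ or $f\ind_{(-\infty,0)}$. By the definition of $q$,
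\begin{equation}\label{eq:subadd}
q_t\le q_t^++q_t^-,\qquad q[r,t]\le q[r,r']+q[r',t]\quad(r\le r'\le t).
\end{equation}

Let $\pr_w$ be the law of Brownian motion started at $w$, let $\pr=\pr_0$, and let $\pr^\uparrow$ be the law of the three-dimensional Bessel process started at $0$. For any path, $H_y$ is the hitting time of $y$, $L^x_t$ is the local time, and $S_t$ is the running maximum. Also, $S^-_t=\max_{r\le t}(-B_r)$. We use the following classical results of It\^o, Ray, Knight and Williams; see \cite[Chs.~VI, VII, XI, XII]{RY} and \cite{Wil}.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} Let $x,w<y$. Under $\pr_w$, the variable $L^x_{H_y}$ is positive with probability $(y-x\vee w)/(y-x)$. Given this, it is exponential with mean $2(y-x)$.
\item\label{B2} The excursions above and below a fixed level form independent Poisson point processes indexed by local time. In each of them, excursions of height at least $d$ occur at rate $1/(2d)$. The excursions below the running maximum, indexed by their starting level, form a Poisson point process in which this rate is $1/d$. An excursion conditioned to have height at least $d$ behaves like a three-dimensional Bessel process until it reaches height $d$, and like a Brownian motion afterwards.
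\item\label{B3} Under $\pr^\uparrow$, the process $(L^r_{H_y})_{0\le r\le y}$ has the law of $(|\Phi_r|^2)$, where $\Phi$ is a planar Brownian bridge from $0$ to $0$ on $[0,y]$. The same holds for $(L^r_\infty)_{r\ge0}$, with $\Phi$ a planar Brownian motion.
\end{enumerate}

Let $\cG^+$ and $\cG^-$ be the independent $\sigma$-fields generated by the positive and the negative excursions of $B$ from $0$. By \ref{B1},
\[
G(z):=\E V^+_{H_z}=2\int_0^z(z-x)f(x)f(x)^\top dx,\qquad z>0.
\]

\begin{lemma}\label{l:loc}
\emph{(i)} Let $w<y$, let $\nu$ be a finite measure on $[2w-y,y]$, and put $\Theta=\int L^x_{H_y}\,\nu(dx)$ and $\vartheta=\E_w\Theta$. If $\pr_w(E)\le\eps\le1$, then
\[
\E_w[\Theta;E]\le2\vartheta\eps\ell_\eps,\qquad \E_w(1-e^{-\Theta})\ge\tfrac13(1\wedge\vartheta).
\]
\emph{(ii)} If $G(z)$ is invertible and $\eta>0$, then $\pr\bigl(V^+_{H_z}\succeq\eta G(z)\bigr)\ge1-2p\sqrt\eta$.
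\end{lemma}

\begin{proof}
(i) We may assume that $\vartheta>0$. Then $\Theta/\vartheta$ is an average of the variables $\xi_x=L^x_{H_y}/\E_wL^x_{H_y}$ with deterministic weights. By \ref{B1}, $\xi_x$ is positive with some probability $\kappa\ge1/2$, and it is then exponential with mean $1/\kappa$. Hence
\[
\E_w[\xi_x;E]\le\int_0^\infty(\eps\wedge e^{-r/2})\,dr=2\eps\ell_\eps,\qquad
\E_w(1-e^{-\vartheta\xi_x})=\frac{\kappa\vartheta}{\kappa+\vartheta}\ge\frac{1\wedge\vartheta}3 .
\]
Average over $x$, using Jensen's inequality for the second bound.

(ii) Put $g=G(z)^{-1/2}f$. The smallest eigenvalue of $G(z)^{-1/2}V^+_{H_z}G(z)^{-1/2}$ is
\[
\mu=\int_0^z\xi_x\,2(z-x)(v^\top g(x))^2\,dx
\]
for a random unit vector $v$, where each $\xi_x$ is now standard exponential. For every unit $v$, the weight $2(z-x)(v^\top g(x))^2$ is a probability density on $[0,z]$. So Jensen's inequality gives $\mu^{-1/2}\le\int_0^z\xi_x^{-1/2}\,2(z-x)|g(x)|^2dx$. The right-hand side has mean $p\sqrt\pi$, and Markov's inequality applies.
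\end{proof}

The next lemma is a nonasymptotic relative of the deterministic equivalents of \cite{LL1,LL2}.

\begin{lemma}\label{l:range}
For $T>0$ and $0<\eps<1$, there is a deterministic set $\cH$ of at most $C\ell_\eps$ positive numbers such that, with probability at least $1-\eps$, $S_\tau\in[2h,4h]$ for some $h\in\cH$.
\end{lemma}

\begin{proof}
Let $z>0$ and $0<\delta<1$. After each passage from $0$ to $z$, the path reaches $z/\delta$ before $0$ with probability $\delta$. The number of such passages before $H_{z/\delta}$ is therefore geometric. It is independent of the increments of $A$ over the passages, which are independent copies of $A_{H_z}$. Since $\{S_\tau\ge z\}=\{A_{H_z}\le T\}$, summing a geometric series gives
\[
\pr(S_\tau\ge z/\delta)\,\pr(S_\tau<z)\le\delta .
\]
Let $z^*>0$ be a median of $S_\tau$. Taking $z=\delta z^*$ and $z=2z^*$, we see that $S_\tau\in[\delta z^*,2z^*/\delta]$ with probability at least $1-4\delta$. Take $\delta=\eps/4$ and cover this interval.
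\end{proof}

We now describe where the time $\tau$ can fall. For $x\ge0$, $h>0$ and $y\ge x+h$, consider the excursions below the running maximum that start from a level in $[x+h,y]$ and reach $x$. Let $\cT(x,h,y)$ be the union of their closed time intervals. It contains every $t$ with $B_t\le x$ and $S_t\in[x+h,y]$. Put
\[
\cT_h=\{H_h\}\cup\cT(0,h,4h)\cup\cT(h,h,4h).
\]

Let $\gamma_i$ be the starting time of the $i$th excursion from $0$ that reaches $h$, and let $\sigma_i$ be the time at which it first reaches $h$. Put $Z^i=B_{\gamma_i+\cdot}$ and $t_i=T-A_{\gamma_i}$. By \ref{B2}, $Z^i$ is a Bessel process until it hits $h$ and a Brownian motion afterwards. Denote its law by $\pr^h$. For a path $Z$ and $t>0$, let
\[
D_t=\{Z>0\text{ on }(0,\tau(t)],\ Z_{\tau(t)}>h\},
\]
where $\tau(t)$ is computed from $Z$. Put $D_t=\emptyset$ for $t\le0$. On the event $\{S_\tau\in[2h,4h]\}$,
\begin{equation}\label{eq:alt}
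\text{either }\ \tau\in\cT_h,\quad\text{or, for some $i$, }\ S_{\gamma_i}\le4h,\ \ \sigma_i\in\cT_h,\ \ Z^i\in D_{t_i}.
\end{equation}
Indeed, the first case occurs if $B_\tau\le h$. If $B_\tau>h$, then $\tau$ belongs to the $i$th of these excursions for some $i$. We have $\sigma_i=H_h$ if $i=1$, and $\sigma_i\in\cT(0,h,4h)$ if $i\ge2$.

By \ref{B2}, the path $Z^i$ with its negative excursions erased is independent of $\cG^-\vee\sigma(B_{\cdot\wedge\gamma_i})$. Also, $\pr(S_{\gamma_i}\le4h\mid\cG^-)=(3/4)^{i-1}$. Hence, if $F_t\subset D_t$ is a measurable family of events determined by the path with its negative excursions erased, then
\begin{equation}\label{eq:sumi}
\pr\bigl(S_{\gamma_i}\le4h\text{ and }Z^i\in F_{t_i}\text{ for some }i\bigm|\cG^-\bigr)\le4\sup_{t>0}\pr^h(F_t).
\end{equation}

The following lemma allows us to replace a fixed horizon by an average over horizons. We restart the path at a hitting time, chosen so that the remaining time is sufficiently spread out. The representation of hitting times as sums of exponential variables, used in the proof, is classical; see \cite{Ken}.

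\begin{lemma}\label{l:restart}
Let $h,t>0$ and $0<\eps<1$. There is a level $y\ge h$ such that
\begin{enumerate}
\item[\rm(i)] $\pr^h(D_t,\ \tau(t)<H_y)\le\eps$;
\item[\rm(ii)] if $\phi\ge0$ is a Borel function with $\int_0^r\phi(s)\,ds\le\kappa r$ for all $r>0$, then
\[
\E^h\bigl[\phi(t-A_{H_y});\ A_{H_y}\le t,\ Z>0\text{ on }(0,H_y]\bigr]\le C\kappa\ell_\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be a finite stopping time. On $\{Z>0\text{ on }(0,\rho],\ Z_\rho\ge h\}$, the law of the path up to $\rho$ under $\pr^h$ has density $h/Z_\rho\le1$ with respect to its law under $\pr^\uparrow$. So it suffices to prove both bounds under $\pr^\uparrow$.

By \ref{B3}, $A_{H_y}$ has the law of $\int_0^y|\Phi_r|^2m(r)\,dr$. Diagonalizing this quadratic form of a planar Gaussian process, we obtain a convergent sum of independent exponential variables. Log-concavity is preserved by convolutions and weak limits, so $A_{H_y}$ has a log-concave density. In particular, $\pr^\uparrow(A_{H_y}>t)$ is continuous in $y$. It tends to one as $y\to\infty$.

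Let $y$ be the smallest level in $[h,\infty)$ at which this probability is at least $\eps$. If $y=h$, then the event in (i) is empty. Otherwise $\pr^\uparrow(\tau(t)<H_y)=\eps$. This proves (i).

Let $\psi$ be the density of $A_{H_y}$, with maximum $\psi_0$ at $t_0$. Since $\psi$ has total mass one, $\psi(t_0+e/\psi_0)\le\psi_0/e$. By log-concavity, $\psi(t_0+r)\le\psi_0\exp(-\psi_0r/e)$ for $r\ge e/\psi_0$. Since $\int_t^\infty\psi\ge\eps$, it follows that $\psi_0(t-t_0)\le e\ell_\eps$.

For $s>0$, define $g(s)=\psi_0$ if $s\le t-t_0$, and $g(s)=\psi(t-s)$ otherwise. Then $g$ is nonincreasing, $g(s)\ge\psi(t-s)$, and $\int_0^\infty g\le1+e\ell_\eps$. Writing $g$ as a mixture of indicators of intervals $(0,r]$, we obtain $\int_0^\infty g\phi\le\kappa\int_0^\infty g$. This proves (ii).
\end{proof}

For an interval $[l,r)\subset(0,\infty)$, put $l'=(2l-r)\vee0$. We call an event \emph{local} for $[l,r)$ if it is determined by the path on $[H_l,H_r]$ with the excursions below $l'$ erased.

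\begin{lemma}\label{l:select}
Let $\Lambda_k=[l_k,r_k)$ be countably many disjoint bounded intervals in $(0,\infty)$. Let $E_k$ be local for $\Lambda_k$, with $\pr(E_k)\le\eps<1$. Call a level \emph{marked} if it belongs to an interval $\Lambda_k$ for which $E_k$ occurs. Then, for every $h>0$,
\begin{enumerate}
\item[\rm(i)] $\pr(S_t\text{ is marked for some }t\in\cT_h)\le C\eps\ell_\eps$;
\item[\rm(ii)] $\pr(S_\tau\text{ is marked},\ S_\tau\in[2h,4h]\mid\cG^-)\le C\eps\ell_\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only intervals that meet $[h,4h]$ matter. The interval containing $h$, and the at most $14$ intervals longer than $h/4$, contribute at most $15\eps$. The other intervals have total length at most $4h$.

Let $\Lambda_k$ be one of the latter, and suppose that $S_t\in\Lambda_k$ for some $t\in\cT_h$. Then, during $[H_{l_k},H_{r_k}]$, the path descends to $r_k-h\le l_k'-h/2$. By \ref{B2}, the conditional probability of this, given the path with the excursions below $l_k'$ erased, is at most $L_k/h$. Here $L_k$ is the local time at $l_k'$ gained during $[H_{l_k},H_{r_k}]$, and its mean is $2|\Lambda_k|$. By Lemma~\ref{l:loc}(i), the contribution of $\Lambda_k$ is at most
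\[
\E[L_k;E_k]/h\le4\eps\ell_\eps|\Lambda_k|/h .
\]
Summing over $k$ gives (i).

(ii) We first consider an averaged horizon. For $y>0$, put
\[
\phi_y(s)=\sum_{k:\,l_k\ge y}\pr_y\bigl(E_k,\ S_{\tau(s)}\in\Lambda_k\bigr).
\]
Let $\mathsf e$ be an independent exponential variable with mean $r$. By the strong Markov property and the lack of memory, for $l_k\ge y$,
\[
\pr_y\bigl(E_k,\ S_{\tau(\mathsf e)}\in\Lambda_k\bigr)=\pr_y(A_{H_{l_k}}\le\mathsf e)\,\E_{l_k}\bigl[1-\exp(-A_{H_{r_k}}/r);E_k\bigr].
\]
The same identity holds without $E_k$. Integrating out the excursions below $l_k'$ replaces $\exp(-A_{H_{r_k}}/r)$ by $e^{-\Theta}$, where
\[
\Theta=\frac1r\int_{l_k'}^{r_k}L^x_{H_{r_k}}m(x)\,dx+c_kL^{l_k'}_{H_{r_k}}
\]
and $c_k\ge0$ is a deterministic Laplace exponent. By Lemma~\ref{l:loc}(i), with $\vartheta=\E_{l_k}\Theta$,
\[
\E_{l_k}[1-e^{-\Theta};E_k]\le2\eps\ell_\eps(1\wedge\vartheta)\le6\eps\ell_\eps\,\E_{l_k}(1-e^{-\Theta}).
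\]
Thus $\pr_y(E_k,S_{\tau(\mathsf e)}\in\Lambda_k)\le6\eps\ell_\eps\pr_y(S_{\tau(\mathsf e)}\in\Lambda_k)$. Since the intervals are disjoint, $\E\phi_y(\mathsf e)\le6\eps\ell_\eps$. Consequently,
\begin{equation}\label{eq:avg1}
\int_0^r\phi_y(s)\,ds\le6e\,\eps\ell_\eps\,r\qquad\text{for all }r>0.
\end{equation}

Now consider the fixed horizon. The event in (i) belongs to $\cG^+$, so its bound also holds given $\cG^-$. Suppose that this event does not occur, but $S_\tau\in[2h,4h]\cap\Lambda_k$ and $E_k$ occurs. Then the second case of \eqref{eq:alt} holds. Moreover, $l_k>S_{\sigma_i}$, because otherwise $S_{\sigma_i}$ would be marked. Hence the first passage through $\Lambda_k$ begins after $\sigma_i$, and $Z^i\in F_{t_i}$, where
\[
F_t=D_t\cap\bigcup_{k:\,l_k>h}\bigl(E_k\cap\{S_{\tau(t)}\in\Lambda_k\}\bigr)
\]
and all these events now refer to the shifted path.

Fix $t$ and take $y$ from Lemma~\ref{l:restart}. Under $\pr^h$, the part of $F_t$ on which $\tau(t)<H_y$ has probability at most $\eps$. On the remaining part, $r_k>y$. At most one index satisfies $l_k<y<r_k$, and it contributes at most $\eps$. For the indices with $l_k\ge y$, apply the strong Markov property at $H_y$, and then Lemma~\ref{l:restart}(ii) with \eqref{eq:avg1}. We obtain $\pr^h(F_t)\le C\eps\ell_\eps^2$, and \eqref{eq:sumi} gives (ii).
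\end{proof}

\begin{lemma}\label{l:onesided}
Let $p=1$. For all $h>0$ and $u\ge0$,
\begin{align}
\pr\Bigl(\sup_{t\in\cT_h}q_t^+>u\Bigr)&\le C(1+u)^4e^{-u/2},\label{eq:one1}\\
\pr\bigl(q^+_\tau>u,\ S_\tau\in[2h,4h]\bigm|\cG^-\bigr)&\le C(1+u)^5e^{-u/2}.\label{eq:one2}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $u$ exceeds a large absolute constant and that $G\not\equiv0$. Define $z_j$, $j\in\mathbb Z$, by $G(z_j)=2^j$. If $G(S_t)=0$, then $q_t^+=0$. Otherwise $S_t\in[z_j,z_{j+1})$ for some $j$.

For $j\in\mathbb Z$ and $n\ge1$, write $[l,r)=[z_{j-n},z_{j+1})$, and for $t\le H_r$ put
\[
N^{j,n}_t=\int_{t\wedge H_l}^tf(B_s)\ind\{B_s>l'\}\,dB_s,\qquad V^{j,n}=\langle N^{j,n}\rangle .
\]
By \ref{B1}, and since $r-l\le l-x$ for $0<x<l'$,
\begin{equation}\label{eq:far}
\E\bigl(V^+_{H_r}-V^{j,n}_{H_r}\bigr)=G(l)+2(r-l)\int_0^{l'}f(x)^2dx\le2G(l)=2^{j-n+1}.
\end{equation}
In particular, almost surely $N^{j,n}\to N^+$ uniformly on $[0,H_{z_{j+1}}]$ as $n\to\infty$.

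Put $\eta=e^{-u}$ and $n_0=\lceil10u\rceil$. For $n>n_0$, let
\[
E_{j,n}=\Bigl\{\sup_{t\le H_{z_{j+1}}}|N_t^{j,n}-N_t^{j,n-1}|>2^{j/2-n/4}\Bigr\}.
\]
By \eqref{eq:far} and Doob's inequality, $\pr(E_{j,n})\le4\cdot2^{-n/2}$. Let $E_{j,n_0}$ be the event that at least one of the inequalities
\begin{equation}\label{eq:near}
\eta2^j\le V_t^{j,n_0}\le2^j/\eta,\qquad (N_t^{j,n_0})^2\le(u-1)V_t^{j,n_0}
\end{equation}
fails for some $t\in[H_{z_j},H_{z_{j+1}}]$.

By Lemma~\ref{l:loc}(ii) and \eqref{eq:far}, the lower bound on $V^{j,n_0}$ fails with probability at most $2\sqrt{2\eta}+2^{1-n_0}/\eta$. The upper bound fails with probability at most $2\eta$. For the last inequality, write $N^{j,n_0}$ as a Brownian motion run with the clock $V^{j,n_0}$, and cover $[\eta2^j,2^j/\eta]$ by at most $Cu^2$ intervals $[v,(1+1/u)v]$. By the reflection principle, each of them contributes at most
\[
2\exp\Bigl(-\frac{u-1}{2(1+1/u)}\Bigr)\le2e^{1-u/2}.
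\]
Therefore $\pr(E_{j,n_0})\le Cu^2e^{-u/2}$.

Suppose that $S_t\in[z_j,z_{j+1})$ and that none of the events $E_{j,n}$, $n\ge n_0$, occurs. Then
\[
|N_t^+-N_t^{j,n_0}|\le2^{j/2}\sum_{n>n_0}2^{-n/4}\le\frac{\sqrt{\eta2^j}}{2\sqrt u}.
\]
By \eqref{eq:near}, it follows that $|N_t^+|\le\bigl(\sqrt{u-1}+\frac1{2\sqrt u}\bigr)\sqrt{V_t^+}\le\sqrt{uV_t^+}$, that is, $q_t^+\le u$.

The event $E_{j,n}$ is local for $[z_{j-n},z_{j+1})$. For fixed $n$, these intervals form $n+1$ families of disjoint intervals, according to the residue of $j$ modulo $n+1$. We have shown that if $q^+_t>u$, then $S_t$ is marked for one of these families with $n\ge n_0$. Apply Lemma~\ref{l:select} to each family and sum. The families with $n=n_0$ contribute $Cu^4e^{-u/2}$ to \eqref{eq:one1} and $Cu^5e^{-u/2}$ to \eqref{eq:one2}. The others contribute at most $C\sum_{n>n_0}n^32^{-n/2}\le Ce^{-u/2}$.
\end{proof}

It remains to combine the two half-lines. By symmetry, it suffices to bound $\pr(q_\tau>u,\ B_\tau\ge0)$ for $u\ge1$. Apply Lemma~\ref{l:range} with $\eps=e^{-u}$ to $B$ and to $-B$. This gives sets $\cH^+$ and $\cH^-$, each with at most $Cu$ elements. Let $\cT_h^-$ be the set $\cT_h$ constructed from $-B$, and put
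\[
Y=\max_{h\in\cH^-}\ \sup_{t\in\cT_h^-}q_t^- .
\]
This variable is $\cG^-$-measurable. By \eqref{eq:one1},
\[
\E e^{(Y\wedge u)/2}=1+\frac12\int_0^ue^{v/2}\,\pr(Y>v)\,dv\le Cu^6 .
\]
If $B_\tau\ge0$ and $S_\tau^-\in[2h,4h]$ with $h\in\cH^-$, then $\tau\in\cT_h^-$, and so $q_\tau^-\le Y$. Hence, by \eqref{eq:subadd} and \eqref{eq:one2},
\begin{align*}
\pr(q_\tau>u,\ B_\tau\ge0)&\le2e^{-u}+\sum_{h\in\cH^+}\pr\bigl(q_\tau^+>u-Y,\ S_\tau\in[2h,4h]\bigr)\\
&\le2e^{-u}+Cu^6e^{-u/2}\,\E e^{(Y\wedge u)/2}\le Cu^{12}e^{-u/2}.
\end{align*}
Theorem~\ref{thm:1} is proved.

\section{Proof of Theorem~\ref{thm:2}}\label{sec:proof2}

We keep the notation of Section~\ref{sec:proof1}. When $p>1$, the matrix $G$ can grow at unrelated speeds in different directions, so there is no single sequence of levels $z_j$. We condition instead on the level $z$ of the running maximum. This adds a drift $-1/(z-x)$ at the point $x$, and its energy is of order one at each dyadic distance from $z$. The first lemma shows that, for most $z$, only a few of these distances matter.

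\begin{lemma}\label{l:scales}
Assume that $G(z)$ is invertible for all $z>0$. Let $0\le x<y$ and $0<\gamma\le1/2$. For $z\in(x,y)$ and $j\ge0$, put $\rho_j=2^{-j}(z-x)$, $U_j=(z-\rho_j,z-\rho_{j+1}]$, and
\[
\omega_j=2\int_{U_j}(z-w)f(w)^\top G(z)^{-1}f(w)\,dw .
\]
There is a Borel set $\mathcal E$ with $|\mathcal E|\le\gamma(y-x)$ such that, for each $z\in(x,y)\setminus\mathcal E$, some set $R$ of at most $Cp\log(p/\gamma)$ indices satisfies $\sum_{j\notin R}\sqrt{\omega_j}\le\gamma$.
\end{lemma}

\begin{proof}
For $0<l\le r$, let $0\le d_1(l,r)\le\dots\le d_p(l,r)$ be the logarithms of the eigenvalues of $G(l)^{-1}G(r)$. Since $G$ is nondecreasing, each $d_k$ is nondecreasing with respect to the interval $[l,r]$. By eigenvalue interlacing,
\[
s_k([l,r]):=\sum_{i=1}^kd_i(l,r)=\min_P\log\frac{\det(P^\top G(r)P)}{\det(P^\top G(l)P)},
\]
where $P$ runs over the $p\times k$ matrices of rank $k$. As a minimum of additive functions of the interval, $s_k$ is superadditive. Also, $d_k\le s_k\le pd_k$.

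For $j\ge1$, put $\delta_k(j)=d_k(z-\rho_j,z)$. This is nonincreasing in $j$. For $n\ge1$, let $\mathcal E_{k,n}$ be the set of $z\in(x,y)$ such that
\[
\delta_k(j)\le4^n\quad\text{and}\quad\delta_k(j+7n)\ge4^{-n}\qquad\text{for some }j\ge1.
\]
To such a point, attach the intervals $\Lambda_z=[z-\rho_{j+7n},z]$ and $\Lambda_z^*=[z-\rho_j,z]\subset(x,y)$. Then $s_k(\Lambda_z)\ge4^{-n}$ and $s_k(\Lambda_z^*)\le p4^n$.

Take finitely many disjoint intervals $\Lambda_z$. Suppose that a point belongs to $i$ of the corresponding intervals $\Lambda_z^*$. Among these, the one with the largest right endpoint contains at least $i-1$ of the intervals $\Lambda_z$. Superadditivity gives $i\le1+p16^n$. Hence
\[
\sum|\Lambda_z|=2^{-7n}\sum|\Lambda_z^*|\le2p8^{-n}(y-x).
\]
By Vitali's covering lemma, $|\mathcal E_{k,n}|\le10p8^{-n}(y-x)$. Let $\mathcal E$ be the union of these sets over $k\le p$ and $n\ge n_0=\lceil C_1\log(p/\gamma)\rceil$. If the absolute constant $C_1$ is large enough, then $|\mathcal E|\le\gamma(y-x)$.

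Fix $z\notin\mathcal E$ and $j\ge1$. For $w\in U_j$, we have $z-\rho_{j+2}-w\ge(z-w)/2$. Therefore
\[
G(z-\rho_{j+2})-G(z-\rho_j)\succeq\int_{U_j}(z-w)f(w)f(w)^\top dw .
\]
Multiplying by $G(z)^{-1}$ and taking traces, we get
\[
\omega_j\le2\sum_{k=1}^p\Delta_k(j),\qquad\text{where }\Delta_k(j)=e^{-\delta_k(j+2)}-e^{-\delta_k(j)}\ge0 .
\]
If $\Delta_k(j)>4^{-n}$, then $\delta_k(j)\ge4^{-n}$ and $\delta_k(j+2)\le4^n$. For $n\ge n_0$, two such indices differ by less than $7n+2$, because $z\notin\mathcal E_{k,n}$. So there are at most $7n+2$ of them.

Let $R$ consist of $0$ and of all $j$ such that $\Delta_k(j)>4^{-n_0}$ for some $k$. Then $|R|\le1+p(7n_0+2)$, and
\[
\sum_{j\notin R}\sqrt{\omega_j}\le\sqrt2\,p\sum_{n\ge n_0}(7n+9)2^{-n}\le\gamma
\]
if $C_1$ is large enough.
\end{proof}

For the rest of the section, $0<\eps\le1/2$ and $\lambda=C_0p\log(p/\eps)$, where $C_0$ is a sufficiently large absolute constant.

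\begin{lemma}\label{l:deep}
For $x\ge0$, $h>0$ and $y\ge x+h$,
\[
\pr(q^+_{H_y}>\lambda)\le C\eps,\qquad
\pr\Bigl(\sup_{t\in\cT(x,h,y)}q_t^+>\lambda\Bigr)\le C\eps\,\frac{y-x}h .
\]
In particular, $\pr(\sup_{t\in\cT_h}q_t^+>\lambda)\le C\eps$.
\end{lemma}

\begin{proof}
If $f_n\to f$ in $L_2[0,y]$, then the corresponding processes $(N^+,V^+)$ converge in probability, uniformly on $[0,H_y]$. The function $q$ is lower semicontinuous in $(N,V)$. So we may assume that $f(w)=(w\vee0)^2P(w)$, where the components of $P$ are linearly independent polynomials. Then $q=q^+$, and $G(z)$ is invertible for $z>0$. Moreover, It\^o's formula expresses $N$ as a functional of the path.

Fix $z\in(x,y]$. Consider a process $Z$ consisting of three independent stages, which end at times $\zeta_1<\zeta_2<\zeta_3$. In the first stage, $Z$ is a Brownian motion run from $0$ until it hits $z$. In the second, $z-Z$ is a three-dimensional Bessel process run from $0$ until it hits $z-x$. In the third, $Z$ is a Brownian motion run from $x$ until it hits $z$. Define $N$, $V$, $q$ from this path. Then
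\[
N_t=\tilde N_t-K_t,\qquad K_t=\int_{t\wedge\zeta_1}^{t\wedge\zeta_2}\frac{f(Z_s)}{z-Z_s}\,ds,
\]
where $\tilde N$ is a continuous local martingale with bracket $V$. In each stage, the expected local time at $w\in(0,z)$ is at most $2(z-w)$. Hence $\E V_{\zeta_3}\preceq3G(z)$.

We first bound the martingale. Put $\eta=(\eps/p)^2$, $\Gamma=\eta G(z)$, and $\|v\|_t^2=v^\top V_t^{-1}v$. We use the method of mixtures \cite{APS,PKL,PLS}. Averaging $\exp(v^\top\tilde N_t-\frac12v^\top V_tv)$ over $v\sim N(0,\Gamma^{-1})$ gives the nonnegative supermartingale
\[
\det(\mathrm{Id}+\Gamma^{-1}V_t)^{-1/2}\exp\bigl(\tfrac12\tilde N_t^\top(V_t+\Gamma)^{-1}\tilde N_t\bigr),
\]
which starts at one. Outside an event of probability at most $4\eps$, this supermartingale never exceeds $1/\eps$, we have $\tr(G(z)^{-1}V_{\zeta_3})\le3p/\eps$, and $V_{\zeta_1}\succeq\Gamma$ by Lemma~\ref{l:loc}(ii). Then, for all $t\in[\zeta_1,\zeta_3]$,
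\begin{equation}\label{eq:mart}
\|\tilde N_t\|_t^2\le2\tilde N_t^\top(V_t+\Gamma)^{-1}\tilde N_t\le2p\log\Bigl(1+\frac3{\eps\eta}\Bigr)+4\log\frac1\eps .
\end{equation}
Taking $z=y$ and $t=\zeta_1$ gives the first assertion.

We next bound the drift. Apply Lemma~\ref{l:scales} with $\gamma=\eps\sqrt\eta$, and let $z\in(x,y)\setminus\mathcal E$. Write $K=K'+K''$, where $K'$ is the integral over the times at which $Z_s\in U=\bigcup_{j\in R}U_j$. By the Cauchy--Schwarz inequality,
\[
\|K'_t\|_t^2\le\Xi:=\int_{\zeta_1}^{\zeta_2}\frac{\ind_U(Z_s)}{(z-Z_s)^2}\,ds .
\]
By \ref{B3}, $\Xi$ is stochastically dominated by $\int_{z-U}|\Phi_r|^2r^{-2}dr$, where $\Phi$ is a planar Brownian motion. This integral has the form $\sum_i\mu_i\chi_i$ with independent $\chi^2_2$ variables $\chi_i$. Here $\sum_i\mu_i=\int_{z-U}dr/r=|R|\log2$. Also, $0\le\mu_i\le4$ by Hardy's inequality $\int_0^\infty\varphi^2r^{-2}dr\le4\int_0^\infty(\varphi')^2dr$, valid when $\varphi(0)=0$. Thus
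\[
\E e^{\Xi/16}\le\prod_i(1-\mu_i/8)^{-1}\le e^{|R|/4},
\]
and $\Xi\le4|R|+16\log(1/\eps)$ with probability at least $1-\eps$.

For the other part, the bound on the expected local time and the Cauchy--Schwarz inequality give
\[
\E\sup_t|G(z)^{-1/2}K''_t|\le2\sum_{j\notin R}\int_{U_j}|G(z)^{-1/2}f(w)|\,dw\le2\sum_{j\notin R}\sqrt{\omega_j}\le2\eps\sqrt\eta .
\]
Hence, outside an event of probability at most $2\eps$, the inequality $V_{\zeta_1}\succeq\Gamma$ implies that $\|K_t''\|_t\le1$ for all $t\ge\zeta_1$.

Put $\pi(z)=\pr(\sup_{\zeta_1\le t\le\zeta_3}q_t>\lambda)$. Since $q_t=\|N_t\|_t^2$, these estimates and \eqref{eq:mart} show that $\pi(z)\le7\eps$ for $z\notin\mathcal E$, provided that $C_0$ is large enough.

We return to the Brownian motion $B$. By \ref{B2} and the compensation formula, the expected number of excursions in $\cT(x,h,y)$ during which $q$ exceeds $\lambda$ is
\[
\int_{x+h}^y\frac{\pi(z)}{z-x}\,dz\le\frac{7\eps(y-x)+|\mathcal E|}h\le8\eps\,\frac{y-x}h .\qedhere
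\]
\end{proof}

\begin{lemma}\label{l:avg}
For all $w\le y$ and $t>0$,
\[
\pr_w(q_{H_y}>2\lambda)\le C\eps\ell_\eps,\qquad
\int_0^t\pr_w(q_{\tau(s)}>2\lambda)\,ds\le C\eps^{1/9}t .
\]
\end{lemma}

\begin{proof}
By translation, we may take $w=0$, and we may assume that $y>0$. With probability at least $1-2\eps$, we have $S^-_{H_y}\in[\eps y,y/\eps]$. In that case, $H_y\in\cT_h^-$ for one of at most $C\ell_\eps$ deterministic values of $h$. The first bound now follows from \eqref{eq:subadd} and Lemma~\ref{l:deep}, applied to $B$ and to $-B$.

For the second bound, it suffices by symmetry to consider the event $\{q^+_{\tau(s)}>\lambda\}$. For each $s$, Lemmas~\ref{l:range} and~\ref{l:deep} give
\[
\pr(q^+_{\tau(s)}>\lambda,\ B_{\tau(s)}\le0)\le C\eps\ell_\eps .
\]
To treat the times at which $B>0$, put $\eta=\eps^{2/9}$ and choose $z$ so that
\[
2\int_0^z(z-x)m(x)\,dx=t/\eta .
\]
Lemma~\ref{l:loc}(ii), applied with $p=1$ and $\sqrt m$ in place of $f$, gives $\pr(A_{H_z}<t)\le2\sqrt\eta$.

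For $x\in(0,z)$, let $h=\sqrt\eps\,(z-x)$, and let $E_x$ be the event that $q^+$ exceeds $\lambda$ somewhere on $\cT(x,h,z)$. By Lemma~\ref{l:deep}, $\pr(E_x)\le C\sqrt\eps$. Every visit to $x$ between $H_{x+h}$ and $H_z$ belongs to $\cT(x,h,z)$. So, by Lemma~\ref{l:loc}(i),
\[
\E\int_0^{H_z}\ind\{q_r^+>\lambda\}\,dL^x_r\le\E L^x_{H_{x+h}}+\E[L^x_{H_z};E_x]\le C\eps^{1/3}(z-x).
\]
Integrating against $m(x)\,dx$ and using the occupation formula, we obtain
\[
\int_0^t\pr(q^+_{\tau(s)}>\lambda,\ B_{\tau(s)}>0)\,ds\le2\sqrt\eta\,t+C\eps^{1/3}t/\eta\le C\eps^{1/9}t .\qedhere
\]
\end{proof}

We can now pass to the fixed horizon. For $h,t>0$, put
\[
F_t=D_t\cap\{q^+[H_h,\tau(t)]>4\lambda\},
\]
and take $y$ from Lemma~\ref{l:restart}. By \eqref{eq:subadd}, on $F_t$ at least one of the following holds:
\[
\tau(t)<H_y,\qquad q^+[H_h,H_y]>2\lambda,\qquad \tau(t)\ge H_y\ \text{ and }\ q^+[H_y,\tau(t)]>2\lambda .
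\]
Under $\pr^h$, the first case contributes at most $\eps$. The second contributes at most $C\eps\ell_\eps$, by Lemma~\ref{l:avg} for the function $f\ind_{(0,\infty)}$. For the third, apply the strong Markov property at $H_y$, and then Lemma~\ref{l:restart}(ii) with $\phi(s)=\pr_y(q^+_{\tau(s)}>2\lambda)$. By Lemma~\ref{l:avg}, we may take $\kappa=C\eps^{1/9}$. Hence $\pr^h(F_t)\le C\eps^{1/9}\ell_\eps$.

Suppose that $S_\tau\in[2h,4h]$ and $q^+_\tau>5\lambda$. By \eqref{eq:subadd} and \eqref{eq:alt}, either $q^+$ exceeds $\lambda$ somewhere on $\cT_h$, or $S_{\gamma_i}\le4h$ and $Z^i\in F_{t_i}$ for some $i$. We bound these two events by Lemma~\ref{l:deep} and \eqref{eq:sumi}, and sum over the set $\cH$ of Lemma~\ref{l:range}. This gives
\[
\pr(q^+_\tau>5\lambda)\le C\eps^{1/9}\ell_\eps^2 .
\]
The same bound holds for $q^-_\tau$. Therefore, for an absolute constant $C_2\ge1$,
\[
\pr\bigl(q_\tau>10C_0p\log(p/\eps)\bigr)\le C_2\eps^{1/10}.
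\]
Replacing $\eps$ by $(\eps/C_2)^{10}$ proves Theorem~\ref{thm:2}.

\end{document}
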